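# The Cost of a Steep Barrier Term in Kernel-Function Methods for Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how the number of iterations of the primal-dual algorithm of Derbal and Kebbiche really depends on the parameter $q$ of their kernel function. The algorithm starts at $X=S=E$, with update parameter $\theta\le\frac12$ and threshold $1\le\tau\le\frac n{100}$. Only its step size is changed.

An explicit step size gives the small-update bound $O(\min\{\sqrt{qn},n\}\log\frac n\varepsilon)$ for every $q\ge1$, whereas the known bound grows like $q^{3/2}\log q$. For $q\ge n$ and $\theta\ge n^{-2/3}$ we obtain $O(\min\{(qn/\theta)^{1/3},n/\sqrt\tau\}\log\frac n\varepsilon)$. In the same range we construct problems on which every sequence of positive step sizes needs $\Omega(\min\{(qn\theta^2/\log n)^{1/3},n/\sqrt\tau\})$ iterations to halve $\mu$.

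For fixed $\theta$ and $q\ge n$, this determines the worst-case cost of halving $\mu$ up to a factor $(\log n)^{1/3}$. Once $q$ exceeds a polynomial in $n$, that cost is $\Theta(n)$ for small-update methods and $\Theta(\sqrt n)$ for large-update methods with $\tau=\Theta(n)$, the reverse of the classical bounds.

**Keywords** kernel function; interior-point algorithms; semidefinite optimization; step size; lower bound

**2000 MR Subject Classification** 90C22; 90C51; 90C60

## 1 Introduction

Primal-dual interior-point methods (IPMs) are a standard tool for linear optimization (LO) and semidefinite optimization (SDO). With the logarithmic barrier, small-update methods have the iteration bound $O(\sqrt n\log\frac n\varepsilon)$, and large-update methods have the weaker bound $O(n\log\frac n\varepsilon)$ [10].

Steeper barriers were introduced to narrow this gap. Peng, Roos and Terlaky [9] reached $O(\sqrt n\log n\log\frac n\varepsilon)$ for large updates. Bai, El Ghami and Roos [3] gave a general analysis of kernel functions, which was carried over to SDO in [7]. A recent kernel function aimed at closing the gap in LO is proposed in [13]. With a different search direction, Ai and Zhang [1] and Li and Terlaky [8] obtained $O(\sqrt n\log\frac n\varepsilon)$ in wide neighborhoods.

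Derbal and Kebbiche [5] added an exponential barrier term to a logarithmic one:

$$\psi(t)=\frac{t^2-1-\log t}{2}+\frac{e^{t^{-q}-1}-1}{2q},\qquad t>0,\quad q\ge1.\tag{1}$$

Their bounds, shown in the first row of Table 1, tend to infinity with $q$. So do the small-update bounds of the other parametric families collected in [5], which carry a factor $q^2$ or $q^{3/2}$ (see [2, 3]). Yet their experiments with $q=1$ and $q=2$ give almost the same iteration numbers. How much of the dependence on $q$ comes from the step size, and how much is forced by the kernel function? We have not found this question in the literature.

**Table 1.** Iteration Bounds for the Kernel Function (1)

| Step size | Range | Large-update, $\theta=\Theta(1)$ | Small-update, $\theta=\Theta(n^{-1/2})$, $\tau=O(1)$ | Ref |
|---|---|---|---|---|
| default | | $O(q\sqrt n(\log\sqrt n)^{\frac{q+1}q})$ | $O(q^{\frac32}(\log\sqrt q)^{\frac{q+1}q}\sqrt n)$ | [5] |
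| new | $q\ge1$ | $O((\log n)^{\frac1q}\min\{\sqrt{qn},\frac n{\sqrt\tau}\})$ | $O(\min\{\sqrt{qn},n\})$ | Thm 3.7 |
| new | $q\ge n$ | $O(\min\{(qn)^{\frac13},\frac n{\sqrt\tau}\})$ | $O(\min\{q^{\frac13}\sqrt n,n\})$ | Thm 3.7 |
| any | $q\ge n$ | $\Omega(\min\{(\frac{qn}{\log n})^{\frac13},\frac n{\sqrt\tau}\})$ | $\Omega(\min\{(\frac q{\log n})^{\frac13},n\})$ | Thm 4.1 |

The upper bounds omit the factor $\log\frac n\varepsilon$, and the lower bounds are for $\varepsilon=\frac n2$. The new rows assume $\theta\le\frac12$, $1\le\tau\le\frac n{100}$ and the starting point $X=S=E$ of [5].

In this paper we prove the last three rows. For large $q$, the exponential term acts as a wall at $t=1$. The second-order error of each step spreads the eigenvalues of the scaled iterate, and the wall pushes back only those within about $1/q$ of the smallest one. Short steps create little spread, while long steps create spread that must be repaired level by level. Balancing the two produces the cube root.

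Our analysis does not require the barrier function to decrease. It uses a variant of the centrality term of the Tanabe–Todd–Ye potential [11], with the largest eigenvalue in place of the mean. Separating the positive and negative parts of the direction is an idea of [1]. Charging repair steps to progress steps, with a resulting exponent $\frac13$, is familiar from [4]. Earlier lower bounds for IPMs include [12] and [6], and from the latter we borrow the device of repeating one constraint many times.

Section 2 recalls the algorithm and collects properties of (1). Section 3 gives the step size and the upper bounds. Section 4 contains the lower bound, and Section 5 lists what remains open.

We write $E$ for the identity matrix, $S^n$ for the symmetric $n\times n$ matrices, $\preceq$ for the semidefinite order and $\|\cdot\|$ for the Frobenius norm. The constants in $O$ and $\Omega$ in the lemmas and theorems are absolute. In particular, they do not depend on $q$.

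## 2 The SDO Problem

Let $C\in S^n$, and let $A_1,\dots,A_m\in S^n$ be linearly independent. We consider the pair

$$\min\{\operatorname{tr}(CX):\operatorname{tr}(A_iX)=b_i,\ X\succeq0\},\qquad \max\Big\{b^Ty:\sum_iy_iA_i+S=C,\ S\succeq0\Big\}.$$

As in the algorithm of [5], we assume that $X=S=E$ is feasible.

### 2.1 Search Directions

For strictly feasible $X,S$ and $\mu>0$, let $P\succ0$ solve $PSP=X$, and let $D=P^{1/2}$. Put

$$V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu},\qquad D_X=\frac{D^{-1}\Delta XD^{-1}}{\sqrt\mu},\qquad D_S=\frac{D\Delta SD}{\sqrt\mu}.$$

The eigenvalues of $V$ are denoted by $v_i$, and $\Psi(V)=\sum_i\psi(v_i)$. The search direction is the unique solution of

$$\operatorname{tr}(A_i\Delta X)=0,\qquad\sum_i\Delta y_iA_i+\Delta S=0,\qquad D_X+D_S=-\psi'(V).\tag{2}$$

Since $\operatorname{tr}(D_XD_S)=0$, we have $\|D_X\|^2+\|D_S\|^2=\|\psi'(V)\|^2$. After a strictly feasible step of size $\alpha$, the matrix $V_+^2$ is similar to $(V+\alpha D_X)(V+\alpha D_S)$.

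### 2.2 The Generic Algorithm

```
X := E;  S := E;  μ := 1
while nμ ≥ ε do                      (outer iteration)
    μ := (1 − θ)μ
    while Ψ(V) > τ do                (inner iteration)
        solve (2)
        choose α > 0 that keeps X and S positive definite
        (X, y, S) := (X, y, S) + α(ΔX, Δy, ΔS)
```

Throughout the paper,

$$0<\theta\le\tfrac12,\qquad1\le\tau\le\tfrac n{100},\qquad0<\varepsilon\le\tfrac n2.\tag{3}$$

We denote by $N(\mu)$ the total number of inner iterations up to the end of the outer iteration with parameter $\mu$.

### 2.3 Properties of the Kernel Function

Put $\phi(t)=\frac12t^{-q}e^{t^{-q}-1}$ and $g(t)=\psi'(t)/t$. Then

$$t\psi'(t)=t^2-\tfrac12-\phi(t),\qquad \psi''(t)=1+\frac1{2t^2}+\frac{(q+1+qt^{-q})\phi(t)}{t^2},\qquad g'(t)=\frac{1+(q+2+qt^{-q})\phi(t)}{t^3}.\tag{4}$$

Thus $t\psi'(t)$ is increasing, $g<1$, $\psi''$ is decreasing, and $\psi''(1)=q+2$. From $\psi''>1$ we get $\|V-E\|^2\le2\Psi(V)$. Let $I_q=\{t:|\log t|\le\frac1{20q}\}$.

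**Lemma 2.1.** *The following hold.*

(a) *On $I_q$ we have $\frac{q+2}2\le\psi''\le2(q+2)$, $\ \psi\le\frac{(\psi')^2}{q+2}$ and $\psi<\frac1q$.*

(b) *If $0<t\le w$, then $g(w)-g(t)\ge w^{-2}\log(w/t)$.*

(c) *If $t\ge1$, then $g(t)\le(q+2)\log t$ and*
$$\frac{t-1}2-\frac1{2q}\le\psi(t)\le\min\Big\{\frac{t^2-1}2,\frac{q+2}2(t-1)^2\Big\}.$$

(d) *If $t\le1$, then*
$$|g(t)|\ge t^{-2}-1,\qquad t^{-q}\le1+\log(2+2|g(t)|),\qquad|g(t)|\ge(q+1)\psi(t),\qquad\psi''(t)\ge q|\psi'(t)|.$$

(e) *If $\psi(t)\le\tau$, then $t\ge1-\frac{\log n}q-\frac{3\tau}n$.*

*Proof.* (a) On $I_q$, each term of $\psi''$ is within a factor $e^{0.3}$ of its value at $1$. The bounds on $\psi$ follow by integration, using $|t-1|\le\frac1{19q}$.

(b) Integrate $g'(s)\ge s^{-3}$.

(c) We have $\psi'(t)\le(q+2)(t-1)$. This gives the bound on $g$ and the last bound on $\psi$. The other two bounds are read off from (1).

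(d) The first two inequalities follow from $\frac12\le\frac12e^{t^{-q}-1}\le\phi(t)=t^2(1+|g(t)|)-\frac12$. Moreover $|g|\le2\phi/t^2$, so (4) gives $tg'\ge(q+1)|g|$. Hence $g'\ge(q+1)|\psi'|$, and integration over $[t,1]$ gives the third inequality. Finally, $\psi''=g+tg'\ge q|g|\ge q|\psi'|$.

(e) We may assume $t\le1$. By (1), $t^{-q}\le e^{t^{-q}-1}\le1+3q\tau\le n\,e^{3q\tau/n}$. Now use $1-t\le\log(1/t)$. □

### 2.4 The Default Step Size

With $\delta=\frac12\|\psi'(V)\|$, the default step size of [5] is

$$\tilde\alpha=\Big(1+(2q+1)(1+4\delta)[\log(2+8\delta)+1]^{\frac{q+1}q}\Big)^{-1}.$$

No analysis of this step size can give a bound that is sublinear in $q$.

**Proposition 2.2.** *Under (3), the algorithm with step size $\tilde\alpha$ makes at least $\frac34q\sqrt n$ inner iterations on every problem.*

*Proof.* We have $\tilde\alpha\|\psi'(V)\|\le\frac1{4q}$ and $\|V_+\|^2=\|V\|^2-\tilde\alpha\operatorname{tr}(V\psi'(V))$, so $\|V_+\|\ge\|V\|-\frac1{4q}$. Thus each step lowers $\sqrt{\operatorname{tr}(XS)}=\sqrt\mu\|V\|$ by at most $\frac1{4q}$. This quantity starts at $\sqrt n$ and ends below $(\sqrt n+\sqrt{2\tau})/\sqrt2<0.81\sqrt n$. □

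## 3 Complexity Analysis and the Upper Bounds

### 3.1 A Technical Lemma

Put $r=\|\psi'(V)\|/v_{\min}$ and $T(t)=t-\frac\alpha2\psi'(t)$.

**Lemma 3.1.** *If $\alpha r\le\frac12$, then the step is strictly feasible and*

$$v_{\max}(V_+)\le\max_iT(v_i),\tag{5}$$

$$\log\det V_+\ge\log\det V-\frac\alpha2\sum_ig(v_i)-\frac12\alpha^2r^2,\tag{6}$$

$$v_{\min}(V_+)^2\ge\min_i\big(v_i^2-\alpha v_i\psi'(v_i)\big)-\frac12\alpha^2\|\psi'(V)\|^2.\tag{7}$$

*Proof.* Let $A=V+\alpha D_X$ and $B=V+\alpha D_S$. The squares of the $2n$ eigenvalues of $\alpha V^{-1/2}D_XV^{-1/2}$ and $\alpha V^{-1/2}D_SV^{-1/2}$ sum to at most $\alpha^2r^2$. Hence $A,B\succ0$, and (6) follows from $\log(1+s)\ge s-s^2$ for $s\ge-\frac12$.

Let $\omega=\max_iT(v_i)$. Then $B\preceq2\omega E-A\preceq\omega^2A^{-1}$, which gives (5).

The eigenvalues of $AB$ are real, so they are at least the smallest eigenvalue of

$$\tfrac12(AB+BA)=V^2-\alpha V\psi'(V)+\tfrac{\alpha^2}2(D_XD_S+D_SD_X).$$

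Since $\|D_X\|\|D_S\|\le\frac12\|\psi'(V)\|^2$, we obtain (7). □

### 3.2 The Step Size

The rule has one parameter $\eta$, which satisfies one of

$$\text{(A)}\quad\eta=\frac\tau{12n},\qquad\qquad\text{(B)}\quad q\ge n\ \text{ and }\ \frac\tau{12n}<\eta\le\frac\theta6.$$

Put $c=10^{-5}$, $h=\sqrt{c\max\{\eta,1/q\}}$ and $u=\min\{v_{\min},1\}$. For the number $w\ge v_{\max}$ specified below, let

$$\sigma=\sum_i\big(g(w)-g(v_i)\big),\qquad\Gamma=n\log w-\log\det V.$$

Every outer iteration begins in the *secant phase*, where $w=\max\{v_{\max},e^\eta\}$. As long as

$$w\ge e^{2\eta}\qquad\text{or}\qquad\sigma\ge\max\{1,2ng(w)\},\tag{8}$$

we take

$$\alpha=\min\Big\{\frac hr,\ \frac{w-u}{\psi'(w)-\psi'(u)}\Big\}.\tag{9}$$

If (8) fails at the start of an inner iteration, the *final phase* begins. It lasts until the end of the current outer iteration. In this phase $w=\max\{v_{\max},1\}$ and

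$$\alpha=\frac1{1000\,\psi''(u)}.\tag{10}$$

Given the eigenvalues of $V$, the rule costs $O(n)$ scalar operations. In both phases $w\ge1$, so Lemma 2.1(b) gives

$$\sum_{v_i<1}|g(v_i)|\le\sigma,\qquad0\le\Gamma\le w^2\sigma.\tag{11}$$

**Lemma 3.2.** *In case (A) the final phase never occurs. In both cases, $w=\mu^{-1/2}$ and $\Gamma=0$ at the first inner iteration of the algorithm.*

*Proof.* In case (A), suppose that $\Psi(V)>\tau$ and $w<e^{2\eta}$. The eigenvalues above $1$ contribute at most $\frac n2(e^{4\eta}-1)\le\frac\tau3$ to $\Psi$. By (11) and Lemma 2.1(c),(d),

$$\sigma\ge\frac{(q+1)\tau}2\ge\max\Big\{1,\frac{(q+2)\tau}3\Big\}\ge\max\{1,2ng(w)\},$$

so (8) holds.

At the first inner iteration, $V=\mu^{-1/2}E$. In case (A), the estimate by $\tau/3$ shows that $\mu^{-1/2}\ge e^{2\eta}$. In case (B), we have $\mu^{-1/2}\ge e^{\theta/2}\ge e^{2\eta}$. □

### 3.3 Decrease of $w$ and $\Gamma$ in the Inner Iteration

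**Lemma 3.3.** *A step of the secant phase satisfies $w_+\le w$ and*

$$\Gamma_+\le\Gamma-\tfrac14\alpha\sigma+\tfrac12h^2.$$

*If $w\ge e^{2\eta}$, then also $\log w_+\le\log w-\frac\alpha2g(w)$.*

*Proof.* Since $\psi'$ is concave, $T$ is convex. By (9), $T(u)\le T(w)$. So (5) gives $v_{\max}(V_+)\le T(w)=w(1-\frac\alpha2g(w))$, and in particular $w_+\le w$.

Concavity also gives $\alpha\le(w-1)/\psi'(w)$, so $T(w)\ge\frac{1+w}2\ge\sqrt w$. If $w\ge e^{2\eta}$, it follows that $w_+\le T(w)$. This proves the last claim, and (6) then yields $\Gamma_+\le\Gamma-\frac\alpha2\sigma+\frac12h^2$.

If $w<e^{2\eta}$, then (6) yields $\Gamma_+\le\Gamma-\frac\alpha2(\sigma-ng(w))+\frac12h^2$, and $ng(w)\le\frac\sigma2$ by (8). □

We call a step of the secant phase *restoring* if $\alpha\sigma\ge4h^2$, and *advancing* otherwise. A restoring step lowers $\Gamma$ by at least $h^2/2$. An advancing step raises it by at most $h^2/2$.

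**Lemma 3.4.** *An advancing step taken with $w\le2$ satisfies*

$$\sigma\le\max\{1,\,512h^2ng(w)^2\},\qquad\log w_+\le\log w-\frac{hv_{\min}}{8\sqrt n}.$$

*Proof.* We first show that $\alpha=h/r$. Suppose that $\alpha r<h$. Then $\alpha$ is the second term of (9), and

$$\alpha\big(g(w)-g(u)\big)\ge\frac{\alpha(\psi'(w)-\psi'(u))}w=1-\frac uw.\tag{12}$$

Each of the following three cases gives a contradiction.

*Case 1: $v_{\min}\le1$.* By (12), $1-u/w\le\alpha\sigma<4h^2$, so $\eta\le\log(w/u)\le5h^2$. This forces $h^2=c/q$ and $[u,w]\subset I_q$. By Lemma 2.1(a), $\|\psi'(V)\|\le r<h/\alpha\le2(q+2)h$. Hence $\Psi(V)\le4(q+2)h^2<\tau$.

*Case 2: $v_{\min}>1$ and $h^2=c/q$.* By concavity, $v_i-1\le\alpha\psi'(v_i)$. Hence $\|V-E\|\le\alpha rv_{\min}<2h$, and $\Psi(V)\le2(q+2)h^2<\tau$.

*Case 3: $v_{\min}>1$ and $h^2=c\eta$.* By (12), $\alpha g(w)\ge\eta/2$, so $\alpha g(v_{\min})\ge\alpha g(w)-\alpha\sigma\ge\eta/4$. Since $n\eta\ge\frac1{12}$, we get $\alpha r\ge\alpha\sqrt n\,g(v_{\min})\ge\sqrt n\,\eta/4>h$.

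Thus $\alpha=h/r$, and so $\sigma<4hr\le r/2$. Since $t\psi'(t)$ is increasing, (11) gives

$$\sum_{v_i<1}\psi'(v_i)^2=\sum_{v_i<1}|v_i\psi'(v_i)|\,|g(v_i)|\le u^2|g(u)|\,\sigma\le v_{\min}^2\sigma^2.$$

Therefore $r\le\sigma+\sqrt n\,\psi'(w)/v_{\min}$. With $\sigma\le r/2$ and $w\le2$, this yields

$$r\le\frac{4\sqrt n\,g(w)}{v_{\min}}.\tag{13}$$

By Lemma 2.1(d), $v_{\min}^{-2}\le1+\sigma$. Hence $\sigma^2\le256h^2ng(w)^2(1+\sigma)$, so either $\sigma<1$ or $\sigma\le512h^2ng(w)^2<2ng(w)$. This proves the first claim and excludes the second alternative of (8). Thus $w\ge e^{2\eta}$, and Lemma 3.3 with (13) proves the second claim. □

**Lemma 3.5.** *In case (B), a final phase has $O(q\eta+\log^2n)$ steps. Each of them is strictly feasible and satisfies $w_+\le w$ and $\Gamma_+\le\Gamma+h^2/2$. If $\sigma\ge1$, then $\Gamma_+\le\Gamma$.*

*Proof.* The phase starts with $w<e^{2\eta}<2$ and $|g(u)|<2n$. By Lemma 2.1(d),

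$$u^{-q}\le\Lambda:=1+\log(2+4n).\tag{14}$$

Consider any step at which (14) holds and $w\le2$. Since $q\ge n\ge100$, we have $u\ge0.9$. Put $G=\max\{2,|\psi'(u)|\}$. Then $|\psi'(v_i)|\le G$ for all $i$, and $\alpha G\le\frac1{500q}$ by Lemma 2.1(d). Using $n\le q$, we get

$$\tfrac12\alpha^2\max\{r,\|\psi'(V)\|\}^2\le n\alpha^2G^2\le\frac{\alpha G}{500}\le\frac{4\cdot10^{-6}}q\le\frac{h^2}2.\tag{15}$$

So Lemma 3.1 applies. The map $T$ is increasing on $[u,\infty)$ and fixes $1$, hence $w_+\le T(w)\le w$. By (6),

$$\Gamma_+\le\Gamma-\frac{\alpha\sigma}2+\frac{\alpha G}{500}.$$

Together with (15) and $G\le2+\sigma$, this gives both claims on $\Gamma$.

The map $t\mapsto t^2-\alpha t\psi'(t)$ is also increasing on $[u,\infty)$. So (7) gives

$$v_{\min}(V_+)^2\ge u^2+\alpha u|\psi'(u)|-\frac{\alpha G}{500}.$$

If $u>e^{-1/(40q)}$, then $u_+\in I_q$ by (15). Otherwise $|\psi'(u)|\ge(q+2)(1-u)\ge\frac1{41}$, so $G\le82|\psi'(u)|$ and $u^2$ increases by at least $0.7\alpha|\psi'(u)|$. In this case (4) and (14) give $\psi''(u)=O(q\Lambda|\psi'(u)|)$, so the increase is $\Omega(\frac1{q\Lambda})$.

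Thus (14) persists. Since $1-u^2\le\frac2q\log\Lambda$, the number $u$ enters $I_q$ within $O(\Lambda\log\Lambda)$ steps and stays there.

From then on $\alpha=\Omega(1/q)$. While $w\notin I_q$ we have $\psi'(w)\ge\frac1{40}$, so $w$ decreases by $\Omega(1/q)$ per step. After $O(1+q\eta)$ further steps all eigenvalues lie in $I_q$, and then $\Psi(V)<n/q\le\tau$. □

### 3.4 Complexity of the Algorithm

A $\mu$-update multiplies $V$ by $(1-\theta)^{-1/2}$. It multiplies $w$ by at most the same factor. This also holds after a final phase, because then $\eta\le\theta/2$. Hence a $\mu$-update does not increase $\Gamma$. Entering the final phase increases neither $w$ nor $\Gamma$. Put

$$W=\frac43\Big(\sqrt{\frac{2\tau}n}+\frac12\log\frac1{1-\theta}\Big).$$

By (3), $W<\log2$ and $nW>18$.

**Lemma 3.6.** *Throughout the algorithm, $\log w\le W$ and $\Gamma\le nW/4$.*

*Proof.* Both bounds hold at the start, since $\eta\le W/4$. Before a $\mu$-update we have $\Psi(V)\le\tau$, so $\log\det V\le\sqrt n\|V-E\|\le\sqrt{2\tau n}$. Hence $\log w\le W/4+\sqrt{2\tau/n}$, and $\log w\le W$ after the update.

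Inner iterations do not increase $w$. They can increase $\Gamma$ only in an advancing step, or in a final-phase step with $\sigma<1$. Lemma 2.1(c) and $\log w\ge\eta$ give $h^2g(w)^2\le3c\log w$ in the secant phase. So in both situations (11) and Lemma 3.4 yield

$$\Gamma_+\le4\max\{1,1536\,c\,nW\}+\frac c2\le\frac{nW}4.\qquad\square$$

**Theorem 3.7.** *Assume (3), and use the step size of Section 3.2.*

(i) *Let $q\ge1$, $\eta=\frac\tau{12n}$ and $\ell=\log(2+\tau+n\theta^2)$. Then*

$$N(\mu)=O\Big(\ell^{1/q}\min\Big\{\sqrt{qn},\frac n{\sqrt\tau}\Big\}\log\frac1\mu\Big).$$

(ii) *Let $q\ge n$, $\theta\ge n^{-2/3}$ and $\eta=\max\{\frac\tau{12n},\frac16(n\theta^2/q^2)^{1/3}\}$. Then*

$$N(\mu)=O\Big(\min\Big\{\Big(\frac{qn}\theta\Big)^{1/3},\frac n{\sqrt\tau}\Big\}\log\frac1\mu\Big).$$

*The total number of inner iterations obeys the same bounds with $\log\frac n\varepsilon$ in place of $\log\frac1\mu$.*

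*Proof.* In an advancing step, Lemmas 3.4 and 3.6 give

$$|g(u)|\le\sigma\le\max\{1,(q+2)^2nW^2\}=O\big(q^2(\tau+n\theta^2)\big).$$

By Lemma 2.1(d), $u^{-q}=O(\ell\log(q+2))$, and hence $1/v_{\min}=O(\ell^{1/q})$.

We always have $\log w\ge0$. By Lemma 3.2 and the effect of the $\mu$-updates, the total decrease of $\log w$ is at most $\frac12\log\frac1\mu$. So Lemma 3.4 bounds the number of advancing steps by

$$O\Big(\ell^{1/q}\frac{\sqrt n}h\log\frac1\mu\Big).\tag{16}$$

The function $\Gamma$ is nonnegative and vanishes at the first inner iteration. A restoring step lowers it by at least $h^2/2$, and any other step raises it by at most $h^2/2$. Hence at most half of all steps are restoring. In case (A) there is no final phase, and (i) follows.

In (ii) we have $\ell^{1/q}=O(1)$ and $\sqrt n/h=O(\sqrt{n/\eta})$, so (16) has the required order. It remains to count final-phase steps when $\eta>\frac\tau{12n}$. Then (B) holds, because $n\le q^2\theta$. Also $q\eta\ge n^{2/9}/6$, so $\log^2n=O(q\eta)$. There are at most $\frac1\theta\log\frac1\mu$ outer iterations. By Lemma 3.5, their final phases contain $O(\frac{q\eta}\theta\log\frac1\mu)$ steps, and $q\eta/\theta=O(\sqrt{n/\eta})$ by the choice of $\eta$.

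Finally, the last value of $\mu$ is at least $\frac\varepsilon{2n}$. □

**Remark 3.8.** For small updates $\ell=O(1)$. For $\tau=\Theta(n)$, part (i) gives $O(\sqrt n\log\frac n\varepsilon)$ uniformly in $q\ge\log\log n$.

## 4 A Lower Bound for Every Step Size

**Theorem 4.1.** *There are absolute constants $c_0>0$ and $n_1$ with the following property. Assume (3), $q\ge n\ge n_1$ and $\theta\ge n^{-2/3}$. Let $\mu_*=1-\vartheta$ be a value of $\mu$ used by the algorithm, with $\frac{20\tau}n\le\vartheta\le\frac34$. Then there is an SDO problem of order $n$ on which every choice of positive, strictly feasible step sizes has*

$$N(\mu_*)\ge M:=\Big\lfloor c_0\min\Big\{\Big(\frac{qn\theta^2}{\log n}\Big)^{1/3},\ \frac{\vartheta n}{\sqrt\tau}\Big\}\Big\rfloor.$$

The step sizes may be chosen with full knowledge of the problem, and they need not decrease $\Psi$. In the proof, $c_0$ is first taken small and then $n_1$ large. Since $q^2\theta\ge n\log^2n$, the definition of $M$ implies

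$$M\le c_0n,\qquad\min\Big\{\frac{n\theta^2}{M^3},\frac\theta M\Big\}\ge\max\Big\{\frac{\log n}{c_0q},\,n^{-4}\Big\}.\tag{17}$$

### 4.1 The Problem

Put $n_0=n-4M\ge n/2$ and $\lambda=n^{-14}$. For $1\le j\le M$ let $\beta_j^2=\frac{n_0(M+j)}{M(3M+1)}$. Then

$$2\sum_j\beta_j^2=n_0,\qquad\frac n{6M}\le\beta_j^2\le\frac nM,\qquad\beta_{j+1}^2-\beta_j^2\ge\frac n{8M^2}.\tag{18}$$

Let $\mathcal L\subset S^n$ be the space of block diagonal matrices

$$H=\xi E_{n_0}\oplus\bigoplus_{j=1}^M\begin{pmatrix}\lambda\chi_j&\beta_j\xi\\\beta_j\xi&\chi_j\end{pmatrix}\oplus\bigoplus_{j=1}^M\begin{pmatrix}0&\sqrt\lambda\,\chi_j\\\sqrt\lambda\,\chi_j&\zeta_j\end{pmatrix},\qquad\xi,\chi_j,\zeta_j\in\mathbb R.$$

Let the $A_i$ be a basis of $\mathcal L^\perp$, and put $b_i=\operatorname{tr}A_i$ and $C=E$. The primal and dual affine spaces are $E+\mathcal L$ and $E+\mathcal L^\perp$.

We call the two families of $2\times2$ blocks *test blocks* and *guard blocks*. The test blocks will drift toward the wall at different rates. The guard blocks will prevent a long step from lifting many of them at once.

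Let $H^\#$ arise from $H$ by replacing each $2\times2$ block by its adjugate. Then

$$\operatorname{tr}(HH^\#)=n_0\xi^2+2\sum_j(\lambda\chi_j^2-\beta_j^2\xi^2)-2\sum_j\lambda\chi_j^2=0.$$

The bilinear form $\operatorname{tr}(H_1H_2^\#)$ is symmetric, so $H^\#\in\mathcal L^\perp$ for all $H\in\mathcal L$.

Suppose that $X=E+H$ and $S=E+H^\#$, and write $x=1+\xi$. On each block, $XS$ is a multiple of the identity. The multiples are

$$p_0=x^2,\qquad p_j=(1+\lambda\chi_j)(1+\chi_j)-\beta_j^2\xi^2,\qquad\hat p_j=1+\zeta_j-\lambda\chi_j^2.$$

On a block with multiple $p$ we have $P=X/\sqrt p$ and $V=\sqrt{p/\mu}\,E$. We call $\alpha\mu\phi(\sqrt{p/\mu})$ the *lift* of the block in a step of size $\alpha$, and denote the lifts by $L_0$, $L_j$, $\hat L_j$.

**Lemma 4.2.** *All iterates have the form $X=E+H$, $S=E+H^\#$. In a step of size $\alpha$, the increments $d_0$ of $\xi$ and $d_j$ of $\chi_j$ satisfy*

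$$2xd_0=L_0-\alpha\big(p_0-\tfrac\mu2\big),\qquad(1+\lambda+2\lambda\chi_j)d_j=L_j-\alpha\big(p_j-\tfrac\mu2\big)+2\beta_j^2\xi d_0,\tag{19}$$

*and*

$$\begin{aligned}p_0^+&=(1-\alpha)p_0+\tfrac{\alpha\mu}2+L_0+d_0^2,\\p_j^+&=(1-\alpha)p_j+\tfrac{\alpha\mu}2+L_j-\beta_j^2d_0^2+\lambda d_j^2,\\\hat p_j^+&=(1-\alpha)\hat p_j+\tfrac{\alpha\mu}2+\hat L_j-\lambda d_j^2.\end{aligned}\tag{20}$$

*Proof.* We look for a solution of (2) with $\Delta X\in\mathcal L$ and $\Delta S=\Delta X^\#$. On a block with multiple $p$ and $v=\sqrt{p/\mu}$, the last equation of (2) is equivalent to

$$\Delta X\,S+X\,\Delta S=-p\,g(v)E.$$

The left side is $E$ times the derivative of $p$ along $\Delta X$. By (4), $pg(v)=p-\frac\mu2-\mu\phi(v)$.

These equations form a triangular system for the increments of $\xi,\chi_j,\zeta_j$. Its diagonal entries are $2x$, $(1+\lambda\chi_j)+\lambda(1+\chi_j)$ and $1$, which are positive. So it has a solution, and by uniqueness this is the search direction. This proves (19). Expanding the quadratic polynomials $p_0,p_j,\hat p_j$ gives (20). □

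### 4.2 One Block per Step

All steps considered below have $\frac14\le\mu\le1-\theta$. If $\frac38\le x\le2$, then

$$d_0\le4L_0-\frac\alpha8,\qquad\alpha\le16+32L_0,\qquad|d_0|=O(1+L_0).\tag{21}$$

Indeed, if $p_0\ge\mu$, then $x\ge\frac12$ and (19) gives $d_0\le L_0-\frac\alpha8$. If $p_0<\mu$, then $L_0\ge\frac{\alpha\mu}2\ge\frac\alpha8$ and $d_0\le L_0/x\le3L_0$. This proves the first estimate. The second follows from it and $x+d_0>0$, and the third then follows from (19).

We call the $k$-th inner iteration of the run *regular* if

$$\alpha\le\tfrac12,\qquad L_0\le n^{-10},\qquad\text{and}\qquad L_j,\hat L_j\le n^{-10},\quad|d_j|\le n^2\quad(1\le j\le M-k).$$

Starting from $\bar p=1$ and $Z=0$, define

$$\bar p^+=(1-\alpha)\bar p+\tfrac{\alpha\mu}2,\qquad Z^+=(1-\alpha)Z+d_0^2.$$

**Lemma 4.3.** *Suppose that the first $k$ steps are regular, where $0\le k\le M-1$. After them, for $1\le j\le M-k$,*

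$$|p_0-\bar p-Z|,\quad|p_j-\bar p+\be_j^2Z|,\quad|\hat p_j-\bar p|\ \le\ n^{-9},\tag{22}$$

*where $\be_j:=\beta_j$. Moreover $p_0,p_j,\hat p_j\le2$, $\ \frac12\le1+\lambda+2\lambda\chi_j\le2$, $\ x\ge\frac38$, and*

$$Z\ge e^{-12}\frac{(1-x)^2}M.\tag{23}$$

*Proof.* By (20), a regular step increases each error in (22) by at most $2n^{-10}$. Also $\bar p\le1$ and $|\chi_j|\le n^3$.

We have $x^+=x\big(1-\frac\alpha2g(x/\sqrt\mu)\big)$. Thus $x$ decreases only when $x>\sqrt\mu\ge\frac12$, and then by at most a quarter of its value. Hence $x\ge\frac38$ at every step. Summing the first estimate of (21) gives inductively $x\le1+n^{-9}$ and $\sum\alpha\le6$.

Therefore $\prod(1-\alpha)\ge e^{-12}$ and $Z\ge e^{-12}\sum d_0^2$. Since $\sum d_0=x-1$, the Cauchy–Schwarz inequality gives (23). □

**Lemma 4.4.** *Each of the first $M-1$ steps is regular, as long as $\mu\ge\mu_*$.*

*Proof.* Let $k\le M-1$, and assume that the steps before the $k$-th are regular. Put $J=M-k+1\ge2$. Lemma 4.3 applies to all $j\le J$. Consider the numbers

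$$p_0,\qquad p_j\quad(1\le j<J),\qquad\hat p_j\quad(1\le j\le J).\tag{24}$$

By (18) and (22), each of them is at least $p_J+\frac n{8M^2}Z-2n^{-9}$. We claim that their lifts are at most $n^{-10}$.

*Case 1: $p_J\ge1-\frac\theta2$.* Each number $p$ in (24) is at least $1-\frac{2\theta}3$, so $p/\mu\ge e^{\theta/3}$. Hence $\phi(\sqrt{p/\mu})\le e^{-q\theta/6}\le n^{-11}$. Then (21) gives $\alpha\le17$, and the claim follows.

*Case 2: $p_J<1-\frac\theta2$.* By (22), $(1-x^2)+(1+\beta_J^2)Z\ge\frac\theta3$. So either $1-x\ge\frac\theta{12}$ or $Z\ge\frac{\theta M}{12n}$. Using (23) in the first alternative, we get

$$\frac n{8M^2}Z=\Omega\Big(\min\Big\{\frac{n\theta^2}{M^3},\frac\theta M\Big\}\Big).$$

By (17) with $c_0$ small, each number $p$ in (24) satisfies $p-p_J\ge\frac{100\log n}q$. Since $t^q\phi(t)$ is decreasing and $p\le2$, the corresponding lift is at most

$$(p_J/p)^{q/2}L_J\le e^{-q(p-p_J)/4}L_J\le n^{-25}L_J.$$

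It suffices to show that $L_J\le n^{15}$. If not, (21) gives $\alpha+|d_0|=O(n^{-15}L_J)$, and (19) gives $d_J\ge L_J/4$. Then by (20),

$$\hat p_J^+\le L_J-\frac{\lambda L_J^2}{16}\le L_J\Big(1-\frac n{16}\Big)<0,$$

so the guard block becomes infeasible. This proves the claim.

In both cases (21) now gives $\alpha\le17$ and $|d_0|=O(1)$. So $|d_j|=O(n)\le n^2$ for $j<J$, by (19). Feasibility of the first test block gives $0<p_1^+\le11-\beta_1^2d_0^2$, and hence $d_0^2\le66c_0$. Finally, (21) gives $\alpha\le8|d_0|+32n^{-10}\le\frac12$. □

*Proof of Theorem 4.1.* Suppose that $N(\mu_*)\le M-1$, and consider the end of the outer iteration with parameter $\mu_*$. There $\Psi(V)\le\tau$, and the eigenvalue $x/\sqrt{\mu_*}$ has multiplicity at least $n/2$. Since $q\ge n$, Lemma 2.1(c),(e) give

$$\frac x{\sqrt{\mu_*}}\le1+\frac{5\tau}n,\qquad\sqrt{\frac{p_1}{\mu_*}}\ge1-\frac{\log n}q-\frac{3\tau}n.$$

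Consequently $x\le(1-\frac\vartheta2)(1+\frac\vartheta4)\le1-\frac\vartheta4$, and

$$p_0-p_1=O\Big(\frac\tau n+\frac{\log n}q\Big).\tag{25}$$

On the other hand, all steps were regular by Lemma 4.4. So (18), (22) and (23) give

$$p_0-p_1\ge\beta_1^2Z-2n^{-9}=\Omega\Big(\frac{n\vartheta^2}{M^2}\Big).$$

Since $\vartheta\ge\theta$, the definition of $M$ gives $n\vartheta^2/M^2\ge c_0^{-2}\max\{\frac\tau n,\frac{\log n}q\}$. For small $c_0$ this contradicts (25). □

### 4.3 Comparison of the Bounds

Let $N^*$ be the worst case, over all problems of order $n$, of the least number of inner iterations with which the algorithm can terminate for $\varepsilon=n/2$. Thus $N^*$ is the cost of halving $\mu$ with the best possible step sizes.

**Corollary 4.5.** *Assume (3), $q\ge n\ge n_1$ and $\theta\ge n^{-2/3}$.*

(i) *If $\theta$ is fixed, then $N^*$ has the order $\min\{(qn)^{1/3},n/\sqrt\tau\}$, up to a factor $(\log n)^{1/3}$.*

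(ii) *If $q\ge n^2\theta^{-2}\log n$, then $N^*=\Theta(n/\sqrt\tau)$.*

(iii) *For small updates and large $n$, the worst-case cost of the first outer iteration with the best step sizes has the order $\min\{q^{1/3},\sqrt n\}$, up to a factor $(\log n)^{1/3}$.*

*Proof.* Combine Theorems 3.7(ii) and 4.1. For (i) and (ii), the last value of $\mu$ lies in $[\frac14,\frac12)$. For (iii), take $\vartheta=\theta$. □

In the range of part (ii), the cost is $\Theta(n)$ for $\tau=O(1)$ and $\Theta(\sqrt n)$ for $\tau=\Theta(n)$. It is $\Theta(n^{3/4})$ for $\tau=\Theta(\sqrt n)$, the largest threshold considered in [5]. Taking $q$ of order $n^3\log n$ also shows that no step-size rule has a small-update bound $O(q^\gamma\sqrt n\log\frac n\varepsilon)$ with $\gamma<\frac16$.

## 5 Concluding Remarks

With the default step size, the kernel function (1) costs a factor at least linear in $q$ on every problem. The new step size reduces this factor to at most $\sqrt q$ and keeps the iteration number bounded as $q\to\infty$. A polynomial loss remains for every step size. For $q\ge n$ and fixed $\theta$, the cost of halving $\mu$ follows a cube-root law, up to a factor $(\log n)^{1/3}$, until it saturates at $n/\sqrt\tau$.

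Three questions are left open. We do not know whether Theorem 3.7(i) is optimal for $q<n$. The best exponent $\gamma$ in a small-update bound $O(q^\gamma\sqrt n\log\frac n\varepsilon)$ valid for all $q$ is located only in $[\frac16,\frac12]$. The lower bound does not contain the factor $\log\frac n\varepsilon$. The constants in our step size were chosen for the proofs, and we make no claim about its numerical performance.
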